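\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\eps}{\epsilon}
\newcommand{\mv}{m_{\mathrm{vote}}}
\newcommand{\mw}{m_{\mathrm{wt}}}
\newcommand{\ml}{m_{\mathrm{list}}}

\title{From First Match to Majority Vote: The Cost of a Crease in
Rule-Based Policy Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Threshold clauses distilled from a neural policy can be executed by first match
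or by majority vote. We ask how many clauses the vote needs to reach
disagreement $\eps$ on a $d$-dimensional observation, $d\ge4$. For a teacher
with smooth logits and an oblique decision boundary, the answer is $1/\eps$ up
to logarithms in every dimension, whereas an ordered list needs at least order
$\eps^{-d/2}$. The dimension re-enters the exponent as soon as the boundary
between two actions has a crease, as the boundaries of rectifier networks do.
Every piecewise smooth teacher has a vote with $O(\eps^{-(d-2)/2})$ clauses
(up to logarithms when $d=4$), and our main result is that a single generic
crease forces $\eps^{-(d-2)/2+o(1)}$. The lower bound applies to forests of
axis-aligned trees and survives integer weights of polynomial size. Unrestricted
real weights roughly halve the exponent of an intersection of two half-spaces,
and we prove that they can do no more: it becomes $d/4+O(1)$. They leave the
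worst-case exponent over polyhedral teachers at $(d-2)/2$. One consequence is
that merging two of the three actions of a linear policy raises its exponent
from $1$ to $(d-2)/2$. Conversely, letting an action stand for election under
several names brings every piecewise smooth teacher back to exponent $1$.
\end{abstract}

\section{Introduction}

A collection of clauses becomes a policy only once we say what happens when
several of them fire. \citet{garrido2026black} distils a frozen neural policy
into a Prolog program in which the first matching clause wins. For continuous
observations, that paper shows that threshold clauses on a grid of resolution
$B$ reach disagreement $O(1/B)$, and that an oblique boundary crosses
$\Omega(B^{d-1})$ cells of the grid. Its experiments also contain a second
student, which uses the same threshold literals but lets all firing clauses
vote. This student serves as a baseline, it loses to the list, and no theory is
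offered for it. We ask how many clauses it needs, and which feature of the
teacher determines that number.

The feature turns out not to be obliqueness or curvature. Votes can add, and so
they can follow any smooth boundary at a cost whose exponent does not depend on
$d$. What they cannot follow cheaply is a \emph{crease}, a set of codimension two
along which the boundary between two actions makes a corner. The simplest example
is the wedge, which takes one action where two affine functions are both
positive and another action elsewhere. Table~\ref{tab:exponents} collects the
exponents.

Our contributions are three. The first is the exponent of the unweighted vote. It
is $1$ for smooth teachers and exactly $(d-2)/2$ for every piecewise smooth
teacher with an oblique crease (Theorem~\ref{thm:smooth} and
Corollary~\ref{cor:exponent}). A generically oriented polyhedral teacher with two
actions has such a crease unless it is an exclusive-or of half-spaces. The second
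is an account of what weights can buy. Polynomial integer weights leave the
exponent unchanged (Theorem~\ref{thm:crease}). Real weights lower it to
$d/4+O(1)$ for the wedge (Theorem~\ref{thm:weights}), but not at all for the worst
polyhedral teacher (Proposition~\ref{prop:pencil}). The lower bound for real
weights rests on an exact symmetrization for functions of real-valued features,
which we obtain from a secret-sharing construction. The third is a remedy: the
cost of every crease disappears if an action may have several aliases
(Proposition~\ref{prop:alias}).

\begin{table}[t]
\centering
\caption{The exponent of $1/\eps$ in the number of clauses. The first row, shown
for reference, counts grid cells and is due to \citet{garrido2026black}, whose
control tasks have the three dimensions displayed.}
\label{tab:exponents}
\small
\begin{tabular}{llcccc}
\toprule
student & oblique teacher & exponent & $d=4$ & $d=6$ & $d=8$\\
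\midrule
one clause per boundary cell & half-space & $d-1$ & $3$ & $5$ & $7$\\
ordered list & smooth & $\ge\lceil d/2\rceil$ & $\ge2$ & $\ge3$ & $\ge4$\\
vote & smooth & $1$ & $1$ & $1$ & $1$\\
vote & creased & $(d-2)/2$ & $1$ & $2$ & $3$\\
weighted vote & wedge & $d/4+O(1)$ & $1$ & $[1.5,2]$ & $[2,2.5]$\\
weighted vote & worst polyhedral & $(d-2)/2$ & $1$ & $2$ & $3$\\
vote with aliases & piecewise smooth & $1$ & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

After reviewing earlier work, we define the students and teachers in
Section~\ref{sec:setting} and describe three constructions in
Section~\ref{sec:constructions}. Section~\ref{sec:theory} analyses them and proves
the lower bounds. Section~\ref{sec:discussion} translates the results into return
and states what remains open.

\section{Related work}

Earlier work bears on our question from three sides. The first is the
approximation of decision boundaries by a single partition. Dyadic trees resolve
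a regular boundary with order $\eps^{-(d-1)}$ leaves \citep{scott2006minimax},
and \citet{xu2026statistical} give recent approximation bounds for optimal trees.
Theorem~2 and Proposition~4 of \citet{garrido2026black} belong here. The proof of
that proposition counts cells, which does not by itself bound the number of
overlapping clauses in a list in the sense of \citet{rivest1987learning}, so we
include the short lower bound for lists that our comparison needs. The voting
student is defined in Appendix~B of \citet{garrido2026black}, as an adaptation of
the distiller of \citet{coppens2021rule}. Voting among unordered rules goes back
at least to \citet{clark1991rule}.

The second is the approximation of real-valued functions by sums of boxes. These
sums are governed by Hardy--Krause variation \citep{aistleitner2015functions},
which explains the nearly dimension-free regression rates of
\citet{fang2021multivariate} and, for boosted trees, of \citet{ki2026functions}.
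Our bound for smooth teachers is a direct application of this idea and of the
discrepancy theorem of \citet{aistleitner2018tusnady}, and we claim little novelty
for it. That literature does not give lower bounds for policies, because a vote
need only have the right sign and is free to approximate no particular function.
\citet{lyu2024role} prove size bounds for trees and forests on parity targets
over a finite grid.

The third, and the closest in technique, is sign representation on the Boolean
cube. \citet{minsky1969perceptrons} proved by symmetrization that parity has full
order and that the conjunction of two majorities has unbounded order.
Lemma~\ref{lem:planar} is a variant of the planar step of the latter proof.
\citet{beigel1995pp} gave upper bounds for such conjunctions, and
\citet{sherstov2013optimal} constructed two half-spaces on $\{0,1\}^n$ whose
intersection has threshold degree $\Omega(n)$. That result concerns specially
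chosen half-spaces and leaves the constant unspecified. Here the teacher is an
arbitrary generic crease, and the constant is the quantity at stake, since it
multiplies $d$ in the exponent. We borrow from Sherstov the device of reducing a
sum modulo an integer and symmetrizing the carry, and from
\citet{hirt2000player} a two-out-of-three induction over families of sets.
Passing from order to size by a restriction is familiar from
\citet{krause1997computational}, hiding an integer under wide noise is standard in
cryptography, and the power of exponential weights over small ones goes back to
\citet{beigel1994perceptrons}. We know of no earlier determination of the
approximation exponent of votes or forests at a non-smooth boundary.

\section{Problem setting}
\label{sec:setting}

We work in the continuous-observation setting of \citet{garrido2026black}, in the
following form.

\begin{assumption}[Observations and visitation]
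\label{asm:setting}
The observation space is $X=[0,1]^d$ with $d\ge4$, and the action set
$\mathcal A$ is finite. The greedy teacher $\pi_N\colon X\to\mathcal A$ is Borel
measurable. Its visitation measure $\mu$ has a density between $\rho_{\min}>0$
and $\rho_{\max}<\infty$.
\end{assumption}

The assumption is in force throughout. The \emph{disagreement} of a student $\pi$
is $\mu\{x:\pi(x)\ne\pi_N(x)\}$. We write $[d]=\{1,\dots,d\}$, take
$0<\eps<1/2$, and use the supremum norm on vectors. Constants $c,C>0$ may depend
on $d$, $\mu$ and the teacher, but not on $\eps$ or the student, and $\tilde O$
hides powers of $\log(1/\eps)$.

\begin{definition}[Lists and votes]
\label{def:students}
A \emph{box} is a conjunction of literals $x_i\ge t$ and $x_i<t$ with real
thresholds. A \emph{clause} is a box together with an action. A \emph{weighted
vote} consists of $m\ge1$ clauses $(R_t,a_t)$ with real weights $w_t$. It selects
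the action with the largest \emph{tally}
\[
\tau_a(x)=\sum_{t:\,a_t=a}w_t\,\mathbf 1_{R_t}(x),
\]
ties being broken by a fixed order on $\mathcal A$. A \emph{vote} is a weighted
vote whose weights all equal one, with repeated clauses counted separately. An
\emph{ordered list} selects the action of its first firing clause, and its last
clause always fires. We write $\mw(\eps)$, $\mv(\eps)$ and $\ml(\eps)$ for the
least number of clauses with which each kind of student attains disagreement at
most $\eps$.
\end{definition}

With two actions, our tie rule coincides with the fallback to a default action in
the baseline of \citet{garrido2026black}. The weights $w_t=2^{-t}$ turn a list into
a weighted vote, so $\mw\le\min(\mv,\ml)$. A majority-voting forest of
axis-aligned trees with $m$ leaves in total is a vote with $m$ clauses, and an
additive ensemble with real leaf scores is a weighted vote with at most
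$|\mathcal A|m$ clauses. Allowing real thresholds costs no generality: moving each
to a neighbouring $B$-quantile adds at most $2dm/B$ to the disagreement, so our
upper bounds also hold on a sufficiently fine quantile grid.

\begin{definition}[Smooth and piecewise smooth teachers]
\label{def:teachers}
The teacher is \emph{smooth} if it maximizes logits $F_a$ of class $C^d$ near $X$
and, for $a\ne b$, the gradient of $F_a-F_b$ is nonzero at its zeros in $X$. It is
\emph{piecewise smooth} if there are functions $g_1,\dots,g_K$ of class $C^d$ near
$X$ with the following properties. Away from their zeros, $\pi_N$ depends only on
their signs. The gradient of $g_i$ is nonzero at its zeros in $X$. For $i\ne j$,
the gradients of $g_i$ and $g_j$ are linearly independent at their common zeros in
$X$. The teacher is \emph{polyhedral} if the $g_i$ can be taken affine.
\end{definition}

Any finite set of distinct hyperplanes meets the two gradient conditions, so the
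greedy policy of every rectifier network is polyhedral. Our lower bounds depend
only on the teacher near one point.

\begin{definition}[Oblique facets and creases]
\label{def:crease}
Let $k\in\{1,2\}$, and let $f\colon\R^k\to\{-1,+1\}$ be measurable and constant on
each open ray from the origin. An interior point $x_0$ of $X$ is an \emph{oblique
point with profile $f$} if there are distinct actions $a_+,a_-$ and a $C^2$ map $g$
from a neighbourhood of $x_0$ to $\R^k$ such that $g(x_0)=0$, every $k\times k$
minor of $A=Dg(x_0)$ is nonzero, and
\[
\pi_N(x)=a_{f(g(x))}\qquad\text{for almost every $x$ near $x_0$.}
\]
It is an \emph{oblique facet} if $k=1$ and $f$ is the sign function. It is an
\emph{oblique crease} if $k=2$ and $f$ is constant on the open sectors cut out by
finitely many lines through the origin, including both axes, with different
values on the two sides of the positive horizontal half-axis and equal values on
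the two sides of the negative one.
\end{definition}

At a crease, a sheet of the boundary arrives and does not continue straight on.
The \emph{wedge} teacher plays $a_+$ where two affine functions $u,v$ are both
positive and $a_-$ elsewhere. We call it \emph{oblique} if $u$ and $v$ have a common
zero inside $X$ and the matrix of their gradients has no zero $2\times2$ minor.

Creases arise in rectifier networks in the same form. Suppose the difference of two
logits is $\beta+\sum_i\alpha_i\max(0,\ell_i)$ with $\ell_i$ affine, and consider
an interior zero of it at which exactly one $\ell_i$ vanishes. Near that point the
difference is the maximum or minimum of two affine functions $G$ and
$G+\alpha_i\ell_i$, so a two-action teacher is locally a wedge. If some other unit
is active there, each relevant minor is a nonzero polynomial in the parameters.
For almost all parameters, every such point is therefore an oblique crease.

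\section{Sampling, subdivision, and weighting}
\label{sec:constructions}

Our students are built from three operations, which we describe here and analyse
in the next section.

Sampling turns a smooth function into votes. For $S\subseteq[d]$, let $\partial_S$
denote one differentiation in each coordinate of $S$. The fundamental theorem of
calculus, applied coordinate by coordinate to $G\in C^d(X)$, gives
\begin{equation}
\label{eq:measure}
G(x)=G(0)+\sum_{S\ne\emptyset}\int_{[0,x_S]}\partial_SG(t_S,0)\,dt_S
=\sigma_+([0,x])-\sigma_-([0,x]),
\end{equation}
where $\sigma_\pm$ are positive measures carried by the faces of $X$ through the
origin, $X$ itself included. We replace $n\sigma_\pm$ by finite point sets of low
discrepancy. A point $t$ contributes the box $\{x:x\ge t\}$ with the
corresponding sign.

Subdivision isolates the creases. Call a closed dyadic cube \emph{crowded} if it
meets the zero sets of two different $g_i$. Starting from $X$, we split crowded
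cubes into their $2^d$ children until the side reaches a dyadic cutoff $r_0$. The
crowded cubes of side $r_0$ are abandoned. Every other leaf meets at most one
zero set and receives its own sampled vote, restricted to that leaf. Larger leaves
are less numerous and are sampled more finely.

Weighting exploits the fact that $\Lambda^{\alpha}-\Lambda^{\beta}$, with
$\Lambda>1$, has the sign of $\alpha-\beta$. If $\alpha$ and $\beta$ each depend on
about half of the features, every clause needs to read only about half. For the
wedge, the smooth function $uv$ already has the right sign except on the opposite
quadrant, and a coarse comparison of this kind is enough to veto that quadrant.

\section{Theory}
\label{sec:theory}

We begin with the upper bounds. We then prove a placement lemma that reduces every
lower bound to a statement about a finite set of points, and apply it in turn to
facets, to creases with bounded weights, and to creases with arbitrary weights.

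The only external result we use is Theorem~1 of \citet{aistleitner2018tusnady}.
For every Borel probability measure $\sigma$ on $[0,1]^d$ and every $n'\ge2$, there
are $n'$ points such that the number of them in each box $[0,x]$ differs from
$n'\sigma([0,x])$ by at most $c_d(\log n')^{d-1/2}$.

\begin{lemma}[Signed sampling]
\label{lem:sampling}
Let $G\in C^d(X)$ satisfy $|\partial_SG|\le H$ for all $S\subseteq[d]$, including
$S=\emptyset$. For every $n\ge2$ there is a sum $V$ of at most $Cn$ terms
$\pm\mathbf 1_R$, each $R$ a box, with $|V-nG|\le C\log^dn$ on $X$. The constant
depends only on $d$ and $H$.
\end{lemma}

\begin{proof}
Each measure $\sigma=\sigma_\pm$ in \eqref{eq:measure} has mass $s\le2^dH$. If
$ns<2$, discard it, at an error below $2$. Otherwise apply the cited theorem to
$\sigma/s$ with $n'=\lfloor ns\rfloor$, and note that $n'\sigma([0,x])/s$ differs
from $n\sigma([0,x])$ by at most one. The number of chosen points $t$ in $[0,x]$
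is the sum of the indicators of the boxes $\{x\ge t\}$.
\end{proof}

We also need two volume estimates. Suppose $g$ has nonzero gradient at its zeros
in $X$, and $g,g'$ have independent gradients at their common zeros. Then for every
axis-aligned cube $Q\subseteq X$ of side $r$ and every $t>0$,
\begin{equation}
\label{eq:sublevel}
\Leb\{x\in Q:|g|\le t\}\le Ctr^{d-1},
\qquad
\Leb\{x\in X:|g|,|g'|\le t\}\le Ct^2 .
\end{equation}
Indeed, the compact zero set is covered by finitely many balls on which $g$, or the
pair $(g,g')$, can replace one or two coordinates with Jacobian bounded away from
zero. For small $t$ these balls cover the sublevel set, and a change of variables
gives the bound. For $t$ bounded below the bounds are trivial.

\begin{theorem}[Smooth teachers]
\label{thm:smooth}
For a smooth teacher, $\mv(\eps)=O(\eps^{-1}\log^d(1/\eps))$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sampling} to each logit $F_a$, obtaining $V_a$. Let each
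positive term of $V_a$ vote for $a$, and let each negative term vote once for every
other action. There are $O(n)$ clauses, and $\tau_a-\tau_b=V_a-V_b$ for all $a,b$.
The vote therefore agrees with the teacher unless $|F_a-F_b|\le Cn^{-1}\log^dn$
for some $a\ne b$. By \eqref{eq:sublevel} this event has measure
$O(n^{-1}\log^dn)$. Take $n$ to be a large multiple of $\eps^{-1}\log^d(1/\eps)$.
\end{proof}

\begin{theorem}[Piecewise smooth teachers]
\label{thm:piecewise}
For a piecewise smooth teacher, $\mv(\eps)=O(\eps^{-(d-2)/2})$ if $d\ge5$, and
$\mv(\eps)=\tilde O(\eps^{-1})$ if $d=4$.
\end{theorem}

\begin{proof}
Run the subdivision of Section~\ref{sec:constructions}. A crowded cube of side $r$
lies in a set $\{|g_i|,|g_j|\le Cr\}$, so by \eqref{eq:sublevel} there are at most
$Cr^{2-d}$ such cubes. The abandoned cubes thus have total volume $O(r_0^2)$. Every
other leaf is $X$ or a child of a crowded cube, so at most $Cr^{2-d}$ leaves have
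side $r=2^\ell r_0$.

Let $Q$ be such a leaf, with lower corner $x_Q$. If the teacher is almost
everywhere constant on $Q$, one clause suffices. Otherwise, for some $g_i$ that
vanishes in $Q$, it plays one action $a$ where $g_i>0$ and another action $b$ where
$g_i<0$. The function $G(t)=g_i(x_Q+rt)/r$ satisfies the hypothesis of
Lemma~\ref{lem:sampling} with $H$ independent of $Q$, because $g_i$ has a zero in
$Q$ and $r\le1$. Apply the lemma with $n=n_\ell$, map its boxes back, and intersect
them with the half-open cube $Q$. Let positive terms vote for $a$ and negative
terms for $b$. Inside $Q$ this vote errs only where
$|g_i|\le Crn_\ell^{-1}\log^dn_\ell$, a set of volume at most
$Cr^dn_\ell^{-1}\log^dn_\ell$.

Summing over $0\le\ell\le\log_2(1/r_0)$, the size and the disagreement are at most
\[
Cr_0^{2-d}\sum_\ell2^{-(d-2)\ell}n_\ell
\qquad\text{and}\qquad
Cr_0^2\Bigl(1+\sum_\ell4^\ell\,\frac{\log^dn_\ell}{n_\ell}\Bigr).
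\]
For $d\ge5$ take $n_\ell=2\cdot6^\ell$. Both series converge, and choosing $r_0$ of
order $\sqrt\eps$ proves the claim. For $d=4$ take $n_\ell=2\cdot4^\ell$, so that
both sums are polylogarithmic in $1/r_0$.
\end{proof}

\begin{proposition}[Aliases]
\label{prop:alias}
Suppose clauses vote for labels, each label names an action, and several labels may
name the same action. Every piecewise smooth teacher has such a vote with $2^K$
labels, $O(\eps^{-1}\log^d(1/\eps))$ clauses, and disagreement at most $\eps$.
\end{proposition}

\begin{proof}
The labels are the sign vectors $s\in\{-1,+1\}^K$, each naming the teacher's action
on that sign pattern. Apply Lemma~\ref{lem:sampling} to each $g_i$, obtaining $V_i$,
and give $s$ the score $\sum_is_iV_i$, converting negative terms as in
Theorem~\ref{thm:smooth}. Wherever all $|g_i|$ exceed $Cn^{-1}\log^dn$, the true sign
vector is the unique winner. Conclude by \eqref{eq:sublevel}.
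\end{proof}

We turn to lower bounds. Fix an oblique point with profile $f$ and matrix $A$. A
\emph{probe of size $M\ge1$} is a set $Z\subset\R^d$ of at most $M$ points, each of
norm at most $M$, such that $f$ is constant on the closed unit ball about $Az$ for
every $z\in Z$. The next lemma places a small copy of a probe where the student is
correct and where no clause distinguishes many coordinates.

\begin{lemma}[Placement]
\label{lem:placement}
Let $1\le j\le d-k$. There is $c>0$ with the following property. Let $Z$ be a probe
of size $M$, let $\pi$ have disagreement at most $\eps$, and let $R_1,\dots,R_m$ be
boxes with
\begin{equation}
\label{eq:few}
1\le m\le c\,M^{-d(d+3)}\,\eps^{-j/k}.
\end{equation}
Then there are $x$ and $h>0$, with $x+hZ\subset X$, such that
\begin{enumerate}
\item[(i)] $\pi(x+hz)=a_{f(Az)}$ for every $z\in Z$;
\item[(ii)] each function $z\mapsto\mathbf 1_{R_t}(x+hz)$ on $Z$ depends on fewer
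than $j$ coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
For $J\subset[d]$ of size $d-k$, let $\Psi_J(x)=(x_J,g(x))$. Its Jacobian at $x_0$
is, up to sign, a $k\times k$ minor of $A$. Choose $\delta_0>0$ so that the ball
$U$ of radius $2\delta_0$ about $x_0$ lies in $X$ and in the neighbourhood of
Definition~\ref{def:crease}, every $\Psi_J$ is a bi-Lipschitz diffeomorphism on $U$,
and $\|Dg(x)-A\|\le C_0\|x-x_0\|$ on $U$ with $C_0\delta_0\le1/4$. Put
\[
\delta=\delta_0/M,\qquad h=(C_1M^{d+1}\eps)^{1/k},\qquad
\Omega=\{x:\|x-x_0\|\le\delta,\ \|g(x)\|\le h/2\},
\]
with $C_1$ fixed below. Condition \eqref{eq:few} gives
\begin{equation}
\label{eq:small}
m(hM)^j\le c_1M^{-d},\qquad c_1=c\,C_1^{j/k},
\end{equation}
and $c_1$ can be made as small as we like by choosing $c$ last. Since $m\ge1$ and
$j\le d$, we have $hM\le c_1^{1/j}/M$, which is a small multiple of $\delta$. The
image under $\Psi_J$ of the ball of radius $\delta$ about $x_0$ contains a ball
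about $\Psi_J(x_0)$ of radius proportional to $\delta$. Hence
$\Leb(\Omega)\ge c_2M^{-d}h^k$, with $c_2$ independent of $C_1$.

For $x\in\Omega$ and $z\in Z$, the segment from $x$ to $x+hz$ stays within $2\delta$
of $x_0$, so
\[
\|g(x+hz)-hAz\|\le h/2+2C_0\delta\,hM\le h .
\]
Therefore $f(g(x+hz))=f(Az)$. The set of $y\in U$ with $\pi(y)\ne a_{f(g(y))}$ has
volume at most $\eps/\rho_{\min}$. The points $x\in\Omega$ that violate (i) thus have
volume at most $M\eps/\rho_{\min}$, which is at most $\Leb(\Omega)/3$ when
$C_1=3/(c_2\rho_{\min})$.

A box has at most two effective thresholds in each coordinate. Say that it
\emph{cuts} coordinate $i$ at $x$ if $x_i$ is within $hM$ of one of them. Its
constraints on uncut coordinates are constant on $x+hZ$. Given $j$ coordinates,
change variables by $\Psi_J$ for a set $J$ containing them. The points of $\Omega$ at
which a given box cuts all $j$ have volume at most $Ch^k(hM)^j$. Summing over boxes
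and sets of coordinates and using \eqref{eq:small}, the points that violate (ii)
have volume at most $Cc_1M^{-d}h^k\le\Leb(\Omega)/3$. Some $x\in\Omega$ therefore
satisfies both conclusions.
\end{proof}

\begin{proposition}[The cost of a facet]
\label{prop:facet}
If the teacher has an oblique facet, then $\mw(\eps)=\Omega(1/\eps)$, with or without
aliases, and $\ml(\eps)=\Omega(\eps^{-\lceil d/2\rceil})$.
\end{proposition}

\begin{proof}
Choose $z_0$ with $Az_0=2-4j$. For $b\in\{0,1\}^d$ with $|b|$ ones, put
$z(b)=z_0+\sum_i4b_ie_i/A_i$. Then $Az(b)=4(|b|-j)+2$, so these points form a probe
of constant size whose label is positive exactly when $|b|\ge j$. If
\eqref{eq:few} held with $j=1$, every clause, and hence the student, would be
constant on the placed probe, contrary to (i).

Suppose it held for a list with $j=\lceil d/2\rceil$, and consider the first clause
that fires anywhere on the placed probe. By (ii) it fires on a subcube obtained by
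fixing at most $j-1$ bits, and the list is constant there. This subcube contains a
point with $|b|\le j-1$ and a point with $|b|\ge d-j+1\ge j$, again contrary to (i).
\end{proof}

Thus Theorem~\ref{thm:smooth} and Proposition~\ref{prop:alias} are optimal up to
logarithms, and on smooth oblique teachers votes are polynomially shorter than
lists.

At a crease we use probes that carry a signed measure. A \emph{witness} on a probe
$Z$ is a function $\lambda\colon Z\to\R$ such that $\lambda(z)$ has the sign
$f(Az)$ and the positive and negative parts of $\lambda$ each have mass one. We
write $\lambda(\phi)=\sum_z\lambda(z)\phi(z)$. Suppose a weighted vote satisfies
conclusion (i), and put $\Phi(z)=(\tau_{a_+}-\tau_{a_-})(x+hz)$. Then
$\lambda(z)\Phi(z)\ge0$ on $Z$. Moreover, whichever of $a_\pm$ loses ties is
selected only where $\Phi\ne0$. Hence
\begin{equation}
\label{eq:witness}
\lambda(\Phi)>0,\qquad\text{and}\qquad
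\lambda(\Phi)\ge1\ \text{ if the weights are integers.}
\end{equation}
We contradict this by constructing witnesses that annihilate functions of few
coordinates, first approximately and then exactly. Both start in the plane.

\begin{lemma}[Planar obstruction, after \citealp{minsky1969perceptrons}]
\label{lem:planar}
Let $f$ be the profile of a crease and let $D\ge0$. There are a finite set
$P\subset\Z^2$ and a function $\nu\colon P\to\R$ with the following properties. For
each $p\in P$, $f$ is constant on the closed unit ball about $p$ and $\nu(p)f(p)>0$.
The positive and negative parts of $\nu$ have mass one. Finally,
$\sum_p\nu(p)q(p)=0$ for every polynomial $q$ of degree at most $D$.
\end{lemma}

\begin{proof}
Write a nonzero polynomial as $q(u,v)=v^sq_1(u,v)$ with $q_1(u,0)\not\equiv0$, and
choose $t>0$ with $q_1(\pm t,0)\ne0$. If $fq\ge0$ on all open sectors, then the
behaviour of $f$ near $(t,0)$ forces $s$ to be odd, while its behaviour near
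$(-t,0)$ forces $s$ to be even. Hence $f(p)q(p)<0$ at some rational point $p$ of an
open sector.

The unit sphere of polynomials of degree at most $D$ is compact, so one finite set
of such points serves for all nonzero $q$. The convex hull of the corresponding
functionals $q\mapsto f(p)q(p)$ contains zero, since otherwise a separating
polynomial would make all of them positive. Let $\nu(p)$ be $2f(p)$ times the
coefficient of $p$ in such a convex combination, and discard points with
coefficient zero. Taking $q=1$ shows that both parts have mass one. Dilating the
points by a large common denominator gives integrality and the unit balls.
\end{proof}

For a pair $T\subset[d]$ and $p\in\R^2$, let $A_T^{-1}p$ denote the unique vector
supported on $T$ that $A$ maps to $p$. It exists because the crease is oblique.

\begin{theorem}[The cost of a crease]
\label{thm:crease}
Suppose the teacher has an oblique crease. For every $\eta>0$ there is $c_\eta>0$
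such that every weighted vote with $m$ clauses, integer weights satisfying
$\sum_t|w_t|\le W$ for some $W\ge1$, and disagreement at most $\eps$ obeys
\[
m\ge c_\eta\,W^{-\eta}\,\eps^{-(d-2)/2}.
\]
\end{theorem}

\begin{proof}
Fix an integer $D\ge d^3(d+3)/\eta$, and take $P,\nu$ from Lemma~\ref{lem:planar}.
Identify finitely supported functions on $\Z^2$ with Laurent polynomials in
$s_1,s_2$, so that convolution is multiplication. All derivatives of $\nu$ of order
at most $D$ vanish at $(1,1)$. Clearing denominators and expanding about that point,
we obtain
\[
\nu=\sum_{i=0}^D(1-s_1)^i(1-s_2)^{D-i}\,\nu_i
\]
for some Laurent polynomials $\nu_i$. For an integer $L\ge1$, let
$\theta(s)=(1+s+\dots+s^{L-1})/L$, and let $\kappa=\theta(s_1)^D\theta(s_2)^D$, a
probability distribution on $\Z^2$. The coefficients of $(1-s)\theta(s)$ have
$\ell_1$ norm $2/L$, so
\begin{equation}
\label{eq:smoothing}
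\|\nu*\kappa\|_1\le C_DL^{-D}.
\end{equation}

We now spread each $p\in P$ over all pairs of coordinates. List the pairs as
$T_0,\dots,T_e$, let $\xi_1,\dots,\xi_e$ be independent with law $\kappa$, and put
\[
z_p=A_{T_0}^{-1}\Bigl(p+\sum_{i=1}^e\xi_i\Bigr)-\sum_{i=1}^eA_{T_i}^{-1}\xi_i,
\qquad
\lambda=\sum_{p\in P}\nu(p)\,\mathrm{Law}(z_p).
\]
We have $Az_p=p$, so these laws have disjoint supports. The support of $\lambda$ has
at most $|P|(DL)^{2e}$ points, each of norm $O_D(L)$. Thus $\lambda$ is a witness on
a probe of size $M=C_D'L^{d^2}$.

Let $\phi$ take values in $[0,1]$ and depend only on a set $S$ of at most $d-2$
coordinates, so that $S$ is disjoint from some $T_i$. If $i=0$, the law of $(z_p)_S$
does not depend on $p$, and $\lambda(\phi)=0$. If $i\ge1$, condition on all the noise
variables except $\xi_i$. Then $\phi(z_p)=\psi(p+\xi_i)$ for a function $\psi$ with
values in $[0,1]$ that does not depend on $p$, and
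\[
\sum_p\nu(p)\,\E\,\psi(p+\xi_i)=\sum_y(\nu*\kappa)(y)\,\psi(y).
\]
In both cases $|\lambda(\phi)|\le C_DL^{-D}$ by \eqref{eq:smoothing}.

Take $L=\lceil(2C_DW)^{1/D}\rceil$. Suppose the boxes of the vote satisfy
\eqref{eq:few} with $k=2$ and $j=d-2$, and place the probe. By (ii), the preceding
estimate applies to every clause, so $|\lambda(\Phi)|\le WC_DL^{-D}\le1/2$. This
contradicts \eqref{eq:witness}. Hence $m>cM^{-d(d+3)}\eps^{-(d-2)/2}$, and
$M^{d(d+3)}=O_D(W^{d^3(d+3)/D})=O_D(W^\eta)$.
\end{proof}

The proof depends on the fact that a crease defeats polynomials of every degree.
Raising $D$ makes the witness cancel faster, while the exponent $d^2$ in the size of
the probe stays fixed. This is why the weights enter only through an arbitrarily
small power.

\begin{corollary}[Exact exponent and polyhedral dichotomy]
\label{cor:exponent}
Every piecewise smooth teacher with an oblique crease satisfies
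\begin{equation}
\label{eq:exponent}
\mv(\eps)=\eps^{-(d-2)/2+o(1)}.
\end{equation}
Consider a polyhedral teacher with two actions, in which any two non-parallel
normals form a matrix with no zero $2\times2$ minor. Either it is almost everywhere
an exclusive-or of half-spaces, up to exchanging the actions, or
\eqref{eq:exponent} holds.
\end{corollary}

\begin{proof}
For a vote we may take $W=m$, so Theorem~\ref{thm:crease} gives
$m^{1+\eta}\ge c_\eta\eps^{-(d-2)/2}$ for every $\eta>0$.
Theorem~\ref{thm:piecewise} gives the matching upper bound.

For the second claim, work in the open cube. Each hyperplane $\{g_i=0\}$ is cut by
the others into relatively open pieces. Call a piece \emph{active} if the teacher
changes across it. Suppose first that on each hyperplane all pieces have the same
status. Then the teacher changes across exactly the same pieces as the
exclusive-or of the half-spaces with active boundaries. A generic segment between
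two cells crosses only pieces, so the two functions agree up to exchanging the
actions.

Otherwise, a generic segment inside some hyperplane $\{g_i=0\}$ passes from an
active piece to an inactive one at a point $x_0$, and all hyperplanes through $x_0$
contain a common flat of codimension two. Let $\{g_j=0\}$ be a second such
hyperplane. Near $x_0$ the teacher is constant on the sectors of the plane with
coordinates $g=(\pm g_j,g_i)$. For the appropriate sign, $x_0$ is an oblique crease.
\end{proof}

The exception is a real one. The exclusive-or of two transversal half-spaces is the
sign of the smooth function $uv$, and
\begin{equation}
\label{eq:hyperbola}
\Leb\{x\in X:|uv|\le t\}=O\bigl(t\log(1/t)\bigr)\qquad(t\to0),
\end{equation}
so Lemma~\ref{lem:sampling} gives it a vote of size $\tilde O(1/\eps)$. For a vote,
conjunction is therefore much harder than exclusive-or. Similarly, the three-action
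teacher with logits $(0,-u,-v)$ is smooth and has exponent at most $1$, but merging
its last two actions produces the wedge, which has exponent $(d-2)/2$ when oblique.

Arbitrary weights can amplify any residual correlation, so against them the witness
must cancel exactly. We want to represent $p\in\Z^2$ by a random point $z_p$ with
$Az_p=p$, in such a way that a function of few coordinates sees only a polynomial in
$p$. The degree of that polynomial must not depend on the range of $p$, because
Lemma~\ref{lem:planar} chooses $P$ after $D$.

\begin{lemma}[Sharing with polynomial leakage]
\label{lem:sharing}
Let $n\ge1$ and let $P\subset\Z^2$ be finite. For each $p\in P$ there are finitely
supported random shares $\xi_1,\dots,\xi_n\in\Z^2$ with sum $p$ such that the
following holds. For every $I\subset[n]$ with $|I|<n/2$ and every function $\phi$,
the expectation $\E\,\phi(\xi_I)$ agrees on $P$ with a polynomial in $p$ of degree
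at most $n$.
\end{lemma}

\begin{proof}
We first share a scalar $p\in\{0,\dots,L-1\}$. Draw $y$ uniformly among the vectors
in $\{0,\dots,L-1\}^n$ whose sum is congruent to $p$ modulo $L$. Any $n-1$ of its
entries are independent and uniform, whatever $p$ is. The carry
$\chi=(\sum_ty_t-p)/L$ lies in $\{0,\dots,n-1\}$. Draw $b\in\{0,1\}^n$ uniformly
among the vectors with $\chi$ ones, and put $\xi=y-Lb$. Its entries sum to $p$.

For a pattern $\beta\in\{0,1\}^I$ with $s$ ones, in falling-factorial notation,
\[
\Pr[b_I=\beta\mid y]=\frac{(\chi)_s\,(n-\chi)_{|I|-s}}{(n)_{|I|}},
\]
which is a polynomial in $(p,y)$ of degree at most $|I|$. Substitute this into
\[
\E\,\phi(\xi_I)=\sum_\beta\E\bigl[\phi(y_I-L\beta)\Pr[b_I=\beta\mid y]\bigr]
\]
and expand in monomials. Each term is a power of $p$, of exponent at most $|I|$,
times the expectation of a function of at most $2|I|\le n-1$ entries of $y$. That
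expectation does not depend on $p$. So $\E\,\phi(\xi_I)$ is a polynomial of degree at
most $|I|$.

For $P\subset\Z^2$, translate $P$ into $\{0,\dots,L-1\}^2$, share the two coordinates
independently, and undo the translation in the first share. The probability of each
value of $\xi_I$ is then a product of two polynomials of degree at most $|I|$.
\end{proof}

\begin{lemma}[Symmetrization at a crease]
\label{lem:lifting}
Let $\mathcal F$ be a nonempty family of subsets of $[d]$ with $|S\cup S'|\le d-2$
for all $S,S'\in\mathcal F$. There is $D$, depending only on $|\mathcal F|$, with the
following property. For every finite $P\subset\Z^2$ there are finitely supported
random vectors $z_p\in\R^d$, $p\in P$, with $Az_p=p$, such that for every
$S\in\mathcal F$ and every function $\phi$, the expectation $\E\,\phi((z_p)_S)$
agrees on $P$ with a polynomial in $p$ of degree at most $D$.
\end{lemma}

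\begin{proof}
We use induction on $|\mathcal F|$. If $|\mathcal F|\le2$, some pair $T$ avoids every
member, and $z_p=A_T^{-1}p$ works with $D=0$.

Otherwise choose distinct $S_1,S_2,S_3\in\mathcal F$ and put
$\mathcal F_i=\mathcal F\setminus\{S_i\}$. Let $D'$ be the degree that the induction
hypothesis gives for these families, and set $n=3(4D'+1)$. Share $p$ by
Lemma~\ref{lem:sharing}, divide the $n$ shares into three equal blocks, and let
$y_1,y_2,y_3$ be the block sums. They take values in a finite set $P'\subset\Z^2$.
Apply the induction hypothesis to each $\mathcal F_i$ and $P'$, obtaining random
vectors $z^{(i)}_y$ for $y\in P'$. Put
\[
z_p=z^{(1)}_{y_1}+z^{(2)}_{y_2}+z^{(3)}_{y_3},
\]
with the three terms drawn independently given the shares. Then
$Az_p=y_1+y_2+y_3=p$.

Every $S\in\mathcal F$ belongs to at least two of the three families, say
$\mathcal F_2$ and $\mathcal F_3$. For $i=2,3$ and each possible value $\omega$, the
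probability $\Pr[(z^{(i)}_y)_S=\omega]$ agrees on $P'$ with a polynomial
$q_{i,\omega}(y)$ of degree at most $D'$. Hence
\[
\E\bigl[\phi((z_p)_S)\mid\xi\bigr]
=\sum_{\omega,\omega'}\psi_{\omega,\omega'}(y_1)\,
q_{2,\omega}(y_2)\,q_{3,\omega'}(y_3),
\qquad
\psi_{\omega,\omega'}(y)=\E\,\phi\bigl((z^{(1)}_y)_S+\omega+\omega'\bigr).
\]
Expand the two polynomials into monomials in the coordinates of the shares. Each
resulting term depends on the $4D'+1$ shares of the first block and on at most $2D'$
others. Since $6D'+1<n/2$, Lemma~\ref{lem:sharing} applies to every term, and we may
take $D=n$.
\end{proof}

\begin{theorem}[Arbitrary real weights]
\label{thm:weights}
Suppose the teacher has an oblique crease. Then
$\mw(\eps)=\Omega(\eps^{-\lfloor d/2\rfloor/2})$. There is also $\eps_0>0$ such that
every weighted vote whose clauses each test fewer than $\lfloor d/2\rfloor$ features
has disagreement above $\eps_0$, whatever its size. Conversely, for an oblique wedge,
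\[
\mw(\eps)=\tilde O\bigl(\eps^{-(\lceil d/2\rceil+1)/2}\bigr).
\]
\end{theorem}

\begin{proof}
Let $j=\lfloor d/2\rfloor$, and let $\mathcal F$ consist of all sets of fewer than
$j$ coordinates. Any two of them cover at most $d-2$ coordinates. Take $D$ from
Lemma~\ref{lem:lifting}, then $P,\nu$ from Lemma~\ref{lem:planar}, and then the
vectors $z_p$ from Lemma~\ref{lem:lifting}. The measure
$\lambda=\sum_p\nu(p)\mathrm{Law}(z_p)$ is a witness on a probe of constant size. It
annihilates every function of fewer than $j$ coordinates, because $\nu$ annihilates
polynomials of degree at most $D$.

If the boxes of a weighted vote satisfied \eqref{eq:few}, placing this probe would
give $\lambda(\Phi)=0$, contrary to \eqref{eq:witness}. This proves the first claim.
For the second, choose $\eps_0$ so that \eqref{eq:few} holds with $m=1$ and
$\eps=\eps_0$. If the disagreement were at most $\eps_0$, we could apply
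Lemma~\ref{lem:placement} with a single trivial box to obtain (i). Every clause
depends on fewer than $j$ coordinates by hypothesis, so again $\lambda(\Phi)=0$.

For the upper bound, let $n$ be large and put $r=n^{-1/2}$. Partition $[d]$ into $I$
and $I'$ with $|I|=\lfloor d/2\rfloor-1$, and write $u+v=w(x_I)-w'(x_{I'})$ with
$w,w'$ affine. Let $\hat x$ be $x$ rounded down to the grid of side $r$, and define
the integers $\alpha=\lfloor w(\hat x_I)/r\rfloor$ and
$\beta=\lfloor w'(\hat x_{I'})/r\rfloor$. Then $|r(\alpha-\beta)-(u+v)|\le Cr$. Apply
Lemma~\ref{lem:sampling} to $G=uv$, obtaining the integer-valued function $V$. Choose
$\Lambda>1+\max|V|$ and put
\[
\Phi=V\Lambda^{\alpha}-\Lambda^{\beta}.
\]
This is a linear combination of
$O(nr^{-|I|}+r^{-|I'|})=O(n^{(\lceil d/2\rceil+1)/2})$ box indicators. Assigning
positive terms to $a_+$ and negative terms to $a_-$ gives a weighted vote with
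$\tau_{a_+}-\tau_{a_-}=\Phi$.

Consider a point with $|uv|>Cn^{-1}\log^dn$, so that $V$ has the sign of $uv$. If
$uv<0$, then $\Phi<0$. If $uv>0$, then $|u+v|\ge2\sqrt{uv}$ exceeds any fixed multiple
of $r$ for large $n$, so $\alpha-\beta$ has the sign of $u+v$. For $u,v>0$ we thus have
$V\ge1$ and $\alpha>\beta$, whence $\Phi>0$. For $u,v<0$ we have $\alpha\le\beta-1$ and
$V<\Lambda$, whence $\Phi<0$. The vote is correct at all such points, and by
\eqref{eq:hyperbola} its disagreement is $O(n^{-1}\log^{d+1}n)$.
\end{proof}

For $d\ge8$ this upper exponent is strictly below $(d-2)/2$. Real weights then give a
polynomial saving which, by Theorem~\ref{thm:crease}, integer weights of polynomial
size cannot give. The saving disappears when enough sheets of the boundary meet
along one flat.

\begin{proposition}[Weights do not help in the worst case]
\label{prop:pencil}
For every $d\ge5$ there is a polyhedral teacher with two actions for which
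$\mw(\eps)$ and $\mv(\eps)$ are both $\Theta(\eps^{-(d-2)/2})$.
\end{proposition}

\begin{proof}
Let $A$ have columns $(1,i)^\top$ for $i\in[d]$, so that no $2\times2$ minor vanishes.
Let $x_0$ be the centre of $X$, let $g(x)=A(x-x_0)$, and put $H=4d^3$. The teacher
plays $a_{f(g(x))}$, where $f(u,v)$ is $-1$ raised to the number of $t\in[d]$ with
$Hu>(t-\frac12)v$.

Choose $z_0$ with $Az_0=(0,H)$. For $b\in\{0,1\}^d$, the point $(u,v)=A(z_0+b)$ has
$u=|b|$ and $H\le v\le H+d^2$, so $|b|-\frac14\le Hu/v\le|b|$. It therefore lies in an
open sector on which $f=(-1)^{|b|}$. After a dilation these $2^d$ points form a
probe, and the masses $(-1)^{|b|}2^{1-d}$ form a witness that annihilates every
function of fewer than $d$ coordinates. Lemma~\ref{lem:placement} with $j=d-2$,
together with \eqref{eq:witness}, gives $\mw(\eps)=\Omega(\eps^{-(d-2)/2})$.
Theorem~\ref{thm:piecewise} and $\mw\le\mv$ give the rest.
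\end{proof}

\section{Discussion and limitations}
\label{sec:discussion}

The results carry over from disagreement to return. With rewards bounded by
$R_{\max}$ and discount $\gamma$, a deterministic student with disagreement $\eps$
loses at most $2R_{\max}\eps/(1-\gamma)^2$
\citep[Theorem~1 and Corollary~3]{garrido2026black}, so our upper exponents hold for
the return gap. In the other direction, suppose each observation is drawn afresh
from $\mu$ and the reward is one for the teacher's action and zero otherwise. The
return gap is then the disagreement divided by $1-\gamma$, so the lower exponents
hold in that process. In a particular control task, errors near a crease may be
cheap, and the same return may be reachable with fewer clauses.

The theorems concern what a student can represent. They do not conflict with the
experiments of \citet{garrido2026black}, where a greedily induced vote performed
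worse than the list. A clause in our sampled votes need not be accurate on its own,
so a covering algorithm has no reason to select it, and a reader cannot interpret it
as a stand-alone rule. We report no experiments, and we do not know whether the
asymptotic regime is reached at practical sizes. The results do suggest comparisons
that could be run: smooth against rectifier teachers, and aliased against plain
heads. They also bear on short clauses. The inducer of that paper adds at most three
literals when it specializes a clause. By Theorem~\ref{thm:weights}, in dimension
eight no list or vote made of three-literal clauses can approach a teacher with an
oblique crease, at any length or resolution.

Three gaps remain. We have not determined the logarithmic factor for smooth teachers
or the $o(1)$ term in \eqref{eq:exponent}. For the wedge with real weights, our two
exponents differ by $1/2$ for even $d$ and by $1$ for odd $d$, so the result there is
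only $d/4+O(1)$. Finally, the teacher and the dimension are fixed throughout. The
constants may grow quickly with $d$ and $K$, and it is only the exponent of $1/\eps$
that we show to be independent of the dimension in the smooth and aliased cases.

\section{Conclusion}

When threshold clauses vote, the size of a distilled policy is governed by the
creases of its decision boundary. Smooth boundaries cost about $1/\eps$ clauses in
any fixed dimension, and one oblique crease raises the exponent to $(d-2)/2$, which
also suffices for every piecewise smooth teacher. Polynomial weights do not change
this, and unrestricted weights can at best roughly halve the exponent. The cost comes
from asking a single tally to describe both sides of a corner, and it vanishes when
each side is given its own.

\end{document}
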